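\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tp}{^{\intercal}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{Approximate linear minimum variance filters:\\ a short proof of the convergence theorem}
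\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Jimenez's convergence theorem for approximate Linear
Minimum Variance (LMV) filters: for a fixed finite set of observations, a filter
built on a weak order-$\beta$ approximation of the state equation is within
$O(h^{\beta})$ of the exact LMV filter as the stepsize $h$ goes to zero. The
updated mean, the gain and the updated variance are obtained together from one
linear system whose coefficients are linear in the law of the state. The filter
error is therefore the weak error of one quadratic test function times an inverse
matrix. As a complement, the weak order $\beta=1,2$ of the Local Linear
approximation is derived directly under Jimenez's smoothness and growth
conditions, and the associated filter is shown to converge when both filters are
restarted from Gaussian laws. An example shows that convergence can fail if the
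linearization is taken at the predicted mean.
\end{abstract}

\section{Introduction}

A diffusion process is often observed only in part, with noise, and at isolated
times. For linear Gaussian models, its state is recovered optimally by the Kalman
filter \cite{Kalman}. For nonlinear models, a common compromise is the Linear
Minimum Variance (LMV) filter, which predicts the mean and variance with the state
equation and corrects them linearly at each observation \cite{Jazwinski}. These
predictions are rarely explicit and have to be approximated.

Jimenez \cite{J} proposed to take the predictions from any weak order-$\beta$
approximation of the state equation. The main result of that paper, Theorem~5,
states that the resulting filter converges to the exact one with the same order.
Its proof compares the two filters one quantity at a time: second moments, products
of means, predicted variances, gains, updated means and updated variances. The
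closest later arguments are organized similarly. The update is visibly a smooth
function of the prediction, and Kwiatkowski and Mandel \cite[Lemmas 4.1, 4.4,
4.7]{KM} quantify this with separate estimates for the gain, the variance and the
mean. Cheng, Sanz-Alonso and Waniorek \cite[Lemma A.12]{CSW} use an exact identity
for the variance, together with an estimate for the gain. Both works take the
variance of the observation noise to be invertible, whereas \cite{J} allows it to
be singular.

In this paper, all these comparisons are replaced by one identity, formula
(\ref{key}) below. Its ingredients are classical: the normal equations of linear
estimation \cite{Kalman}, and the expression of the error in a linear system
through its residual \cite{Higham}. The simplification comes from writing the
normal equations in uncentered moments, with the updated variance as one more
unknown. The system is then linear in the law of the state, so the weak convergence
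hypothesis applies to it directly. No result of \cite{J}, and no continuity
estimate for the update, is used.

The application to Local Linearization (LL) is also revisited. In \cite[Theorem
9]{J}, the weak order of the Local Linear approximation is obtained from
It\^{o}--Taylor expansions and a general theorem of Kloeden and Platen
\cite[Theorem 14.5.2]{KP}; the same theorem is used in \cite{JMS} for a related
scheme of order one. Here, under the same conditions on the coefficients as in
\cite{J}, it is obtained by comparing two generators at one point and summing the
local errors in the manner of Milstein \cite{Milstein}. The further claim
\cite[Theorem 10]{J}, about a filter linearized at the predicted mean, is false as
stated. A counterexample is given, and a version with linearization along the paths
and Gaussian restarts is proved.

Section 2 fixes the model and the hypotheses. Section 3 contains the whole proof of
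the main theorem. Section 4, on which that proof does not depend, concerns the LL
filters. All references to statements of \cite{J} are to its arXiv version.

\section{Notations and Preliminaries}

On a filtered probability space $(\Omega,\mathcal{F},\{\mathcal{F}_t\},P)$,
consider the model
\begin{align}
d\bx(t)&=\mathbf{f}(t,\bx(t))\,dt+\sum_{i=1}^{m}\bg_i(t,\bx(t))\,d\bw^i(t),
\qquad t\in[t_0,T],\label{state}\\
\bz_{t_k}&=\bC\bx(t_k)+\mathbf{e}_{t_k},\qquad t_0<t_1<\dots<t_{M-1}=T.\label{obs}
\end{align}
Here $\bx(t)\in\mathbb{R}^d$, $\bw$ is a standard Wiener process, $\bC$ is an
$r\times d$ matrix, and the errors $\mathbf{e}_{t_k}\sim\mathcal{N}(0,\Sigma_{t_k})$
are independent of each other and of $\bw$. The matrices $\Sigma_{t_k}$ are positive
semi-definite. The observations $Z_{t_k}=\{\bz_{t_0},\dots,\bz_{t_k}\}$ are
$\mathcal{F}_{t_k}$-measurable. As in \cite{J}, the data are given and fixed, and
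conditional expectations are evaluated at these data.

Time discretizations $(\tau)_h=\{\tau_n\}$ contain the times $t_k$ and have steps
at most $h<1$. Constants, including those in $O(\cdot)$, may depend on the model and
the data, but not on $t$ or on the discretization. For a law $\pi$ on
$\mathbb{R}^d$, write $\pi(g)=\int g\,d\pi$, entry by entry if $g$ is matrix valued.
The class $\mathcal{C}_P^l$ consists of the $C^l$ functions whose derivatives of
orders $0,\dots,l$ grow at most polynomially. A subset of $\mathcal{C}_P^l$ is
called \emph{bounded} if one polynomial bound serves for all its members.

\subsection{Linear minimum variance filtering problem}

For $t\in(t_k,t_{k+1}]$, let $\mu_{t/t_k}$ be the law of $\bx(t)$ given $Z_{t_k}$.
As in \cite{J}, its moments are assumed bounded in $t$.

\begin{definition}\label{exact}
The predictions $\bx_{t/t_k}$ and $\bU_{t/t_k}$ of the LMV filter are the mean and
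variance of $\mu_{t/t_k}$. For $t\in(t_k,t_{k+1})$, the filter $\bx_{t/t},\bU_{t/t}$
equals the prediction. At $t_{k+1}$, it is
\begin{align}
\bx_{t_{k+1}/t_{k+1}}&=\bx_{t_{k+1}/t_k}
 +\bG_{t_{k+1}}(\bz_{t_{k+1}}-\bC\bx_{t_{k+1}/t_k}),\label{upmean}\\
\bU_{t_{k+1}/t_{k+1}}&=\bU_{t_{k+1}/t_k}-\bG_{t_{k+1}}\bC\bU_{t_{k+1}/t_k},
 \label{upvar}\\
\bG_{t_{k+1}}&=\bU_{t_{k+1}/t_k}\bC\tp
 (\bC\bU_{t_{k+1}/t_k}\bC\tp+\Sigma_{t_{k+1}})^{-1}.\label{gain}
\end{align}
\end{definition}

The exact filter is assumed to be defined, that is, the inverses in (\ref{gain})
exist.

\subsection{Local Linear approximations}

This subsection is needed only in Section 4. Put $\bg_0=\mathbf{f}$ and
$\bw^0(t)=t$, and let $D$ denote differentiation in the state variable. For
$\beta\in\{1,2\}$, a point $(\tau,\xi)$ and $i=0,\dots,m$, set
\[
\bq_i(t,\bv;\tau,\xi)=\bg_i+D\bg_i\,(\bv-\xi)
+(t-\tau)\Bigl(\partial_t\bg_i+\frac{\beta-1}{2}\sum_{j=1}^{m}
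D^2\bg_i[\bg_j,\bg_j]\Bigr),
\]
where all functions on the right are evaluated at $(\tau,\xi)$.

\begin{definition}[{\cite[Definition 2]{J}}]\label{WLL}
Given a discretization of $[a,b]\subset[t_0,T]$ and an $\mathcal{F}_a$-measurable
initial value, the order-$\beta$ Weak Local Linear (WLL) approximation is the
continuous solution of
\[
d\by(t)=\sum_{i=0}^{m}\bq_i(t,\by(t);\tau_n,\by(\tau_n))\,d\bw^i(t),
\qquad t\in(\tau_n,\tau_{n+1}].
\]
\end{definition}

\section{Approximate Linear Minimum Variance filters}

Let $\beta$ be any positive integer, and let $\by$ be any order-$\beta$ weak
approximation to $\bx$ on $(\tau)_h$ in the sense of \cite{J}. In particular, for
each $g\in\mathcal{C}_P^{2\beta+2}$ there are constants $L_k$ such that
\[
\sup_{t_k\le t\le t_{k+1}}
\bigl|E(g(\bx(t))\mid\mathcal{F}_{t_k})-E(g(\by(t))\mid\mathcal{F}_{t_k})\bigr|
\le L_kh^{\beta}.
\]
Let $\nu_{t/t_k}$ be the law of $\by(t)$ given $Z_{t_k}$. Conditioning on $Z_{t_k}$
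yields
\begin{equation}
\nu_{t/t_k}(g)-\mu_{t/t_k}(g)=O(h^{\beta})
\quad\text{for every polynomial $g$ of degree at most 2.}\label{weak}
\end{equation}
By linearity, this is uniform over such polynomials with bounded coefficients.
Nothing else about $\by$ will be used.

\begin{definition}\label{approx}
The predictions $\by_{t/t_k}$ and $\bV_{t/t_k}$ of the order-$\beta$ LMV filter are
the mean and variance of $\nu_{t/t_k}$. The filter $\by_{t/t},\bV_{t/t}$ is obtained
from them as in Definition~\ref{exact}, with $\by,\bV$ in place of $\bx,\bU$.
\end{definition}

The three formulas (\ref{upmean})--(\ref{gain}) can be merged into one linear
system. Given an $r\times d$ matrix $\bC$ and an $r\times r$ matrix $\Sigma$, define
the quadratic matrix polynomials
\[
\bN(\bv)=\begin{bmatrix}
1&\bv\tp\bC\tp&\bv\tp\\
\bC\bv&\bC\bv\bv\tp\bC\tp+\Sigma&\bC\bv\bv\tp\\
0&0&\bI_d
\end{bmatrix},\qquad
\bH(\bv)=\begin{bmatrix}\bv&\bv\bv\tp\bC\tp&\bv\bv\tp\end{bmatrix}.
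\]

\begin{lemma}\label{linear}
Let $\pi$ be a law with mean $\mm$ and variance $\bU$, and let
$\bS=\bC\bU\bC\tp+\Sigma$. Then $\det\pi(\bN)=\det\bS$. If $\bS$ is invertible and
$\bG=\bU\bC\tp\bS^{-1}$, then
\[
\bW_\pi=\begin{bmatrix}\mm-\bG\bC\mm&\ \bG\ &\bU-\bG\bC\bU\end{bmatrix}
\qquad\text{satisfies}\qquad \bW_\pi\,\pi(\bN)=\pi(\bH).
\]
\end{lemma}

\begin{proof}
In both $\pi(\bN)$ and $\pi(\bH)$, subtract the first column times $\mm\tp\bC\tp$
from the second block column, and the first column times $\mm\tp$ from the third.
This is right multiplication by a matrix of determinant one, and it produces
\[
\begin{bmatrix}1&0&0\\ \bC\mm&\bS&\bC\bU\\ 0&0&\bI_d\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\mm&\bU\bC\tp&\bU\end{bmatrix}.
\]
The first matrix has determinant $\det\bS$, and $\bW_\pi$ times the first is the
second.
\end{proof}

\begin{theorem}[{\cite[Theorem 5]{J}}]\label{main}
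Consider the filters of Definitions \ref{exact} and \ref{approx}, and assume
(\ref{weak}). There is a constant $K$ such that, for every $k$,
\begin{align}
|\bx_{t/t_k}-\by_{t/t_k}|+|\bU_{t/t_k}-\bV_{t/t_k}|&\le Kh^{\beta},
\quad t\in(t_k,t_{k+1}],\label{pred}\\
|\bx_{t/t}-\by_{t/t}|+|\bU_{t/t}-\bV_{t/t}|&\le Kh^{\beta},
\quad t\in(t_k,t_{k+1}),\label{between}\\
|\bx_{t/t}-\by_{t/t}|+|\bU_{t/t}-\bV_{t/t}|&\le Kh^{\beta},
\quad t=t_{k+1}.\label{update}
\end{align}
Inequalities (\ref{pred}) and (\ref{between}) hold for all $h<1$. For all
sufficiently small $h$, the approximate gains exist and (\ref{update}) holds. It
holds for all $h<1$ if the inverses
$(\bC\bV_{t_{k+1}/t_k}\bC\tp+\Sigma_{t_{k+1}})^{-1}$ are bounded in $h$, as they are
when the matrices $\Sigma_{t_{k+1}}$ are positive definite.
\end{theorem}

\begin{proof}
Write $\mu=\mu_{t/t_k}$ and $\nu=\nu_{t/t_k}$. For the predictions, use
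Lemma~\ref{linear} with $(0,\bI_r)$ in place of $(\bC,\Sigma)$. For the update, use
it with $(\bC,\Sigma_{t_{k+1}})$ and $t=t_{k+1}$. In either case
\[
\bR=\bH-\bW_\mu\bN
\]
is a quadratic matrix polynomial whose coefficients are independent of $h$ and
bounded in $t$. If $\det\nu(\bN)\neq0$, the lemma gives $\mu(\bR)=0$ and
$\nu(\bR)=(\bW_\nu-\bW_\mu)\nu(\bN)$, that is,
\begin{equation}
\bW_\nu-\bW_\mu=\bigl(\nu(\bR)-\mu(\bR)\bigr)\,\nu(\bN)^{-1}.\label{key}
\end{equation}
By (\ref{weak}), the first factor is $O(h^\beta)$, and
$\nu(\bN)=\mu(\bN)+O(h^\beta)$ is bounded. By Cramer's rule,
$\bW_\nu-\bW_\mu=O(h^\beta)$ as long as $\det\nu(\bN)$ stays away from zero.

For the predictions, this determinant is $1$ and the blocks of $\bW$ are the mean,
zero and the variance. This proves (\ref{pred}), and hence (\ref{between}).

For the update, the determinant is
$\det(\bC\bV_{t_{k+1}/t_k}\bC\tp+\Sigma_{t_{k+1}})$. It tends to $\det\mu(\bN)>0$ as
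$h\to0$, and it stays away from zero for all $h$ if the inverses are bounded. The
updated mean is the first block of $\bW$ plus the second block times
$\bz_{t_{k+1}}$, and the updated variance is the third block. This proves
(\ref{update}).
\end{proof}

Theorem \ref{main} has the full strength of the result in \cite{J}. The range of
$h$ is not specified there, but the last step of the original proof uses, without
stating it, a uniform bound on the same inverses. For singular $\Sigma_{t_{k+1}}$,
that bound cannot be dispensed with at large stepsizes. Indeed, take $\bx=\bw$ in
$\mathbb{R}^2$, $t_0=0$, $t_1=1$, $\bC=[1\ \ 0]$, $\Sigma_{t_1}=0$ and
$\bz_{t_1}=1$. Let $\by=\bx$ for $h\le1/2$, and $\by=((1-h)\bw^1,\bw^1)\tp$ for
$h>1/2$. This is a weak approximation of every order, with bounded moments, and yet
$\by_{t_1/t_1}=(1,(1-h)^{-1})\tp$ is unbounded as $h\to1$.

Note that the bounds on all moments of $\by$ assumed in \cite{J} were not needed.
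Note also that the proof treats each interval separately and does not use the way in
which the laws $\mu_{t/t_k}$ and $\nu_{t/t_k}$ arise. Thus it applies equally when
they are the laws of $\bx$ and $\by$ restarted at $t_k$ from the updated moments,
provided that (\ref{weak}) holds.

\section{Order-$\beta$ Local Linearization filters}

Now let $\beta\in\{1,2\}$ and let $\by$ be the WLL approximation. The conditions
imposed in \cite[Lemma 7]{J} amount to the following. On
$[t_0,T]\times\mathbb{R}^d$, for $0\le i\le m$ and $1\le j\le m$,
\begin{equation}
\begin{gathered}
\bg_i\in\mathcal{C}_P^{2\beta+2},\qquad |\partial_t\bg_i|+|D\bg_i|\le c,\\
\text{and, if }\beta=2,\qquad |D^2\bg_i|\le c,\qquad
|\bg_j(t,\bv)|^2\le c(1+|\bv|).
\end{gathered}\label{cond}
\end{equation}
Let $P_{s,t}g(\bv)$ be the expectation of $g(\bx(t))$ when $\bx$ starts from $\bv$ at
time $s$. Three standard facts about the exact equation under (\ref{cond}) will be
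used \cite[Chapter~2]{Krylov}:
\begin{itemize}
\item $P_{s,t}=P_{s,u}P_{u,t}$ for $s\le u\le t$;
\item $E|\bx(t)|^p\le c_p(1+|\bv|^p)$ for $p\ge2$ when $\bx(s)=\bv$;
\item for $g\in\mathcal{C}_P^{2\beta+2}$, the functions $P_{s,t}g$, with
$t_0\le s\le t\le T$, form a bounded subset of $\mathcal{C}_P^{2\beta+2}$.
\end{itemize}

The process $\by$ obeys the same moment bound. Indeed, on each step it solves a
linear equation with bounded matrices, and (\ref{cond}) gives
$|\bq_i(t,\bv;\tau,\xi)|\le c(1+|\xi|+|\bv|)$. Hence, for $\by(a)=\xi$ and even $p$,
the function $\Phi(t)=\sup_{a\le s\le t}E|\by(s)|^p$ is finite. It\^{o}'s formula
and Young's inequality give $\Phi(t)\le|\xi|^p+c\int_a^t(1+\Phi(s))\,ds$, and so, by
Gronwall's lemma,
\begin{equation}
\sup_{a\le t\le b}E|\by(t)|^p\le c_p(1+|\xi|^p).\label{moments}
\end{equation}

\begin{lemma}\label{local}
Assume (\ref{cond}), and let $\varphi$ range over a bounded subset of
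$\mathcal{C}_P^{2\beta+2}$. There are constants $c,p$ such that one WLL step of
length $s<1$ from $\by(\tau)=\xi$ satisfies
\[
|E\varphi(\by(\tau+s))-P_{\tau,\tau+s}\varphi(\xi)|\le c(1+|\xi|^p)s^{\beta+1}.
\]
\end{lemma}

\begin{proof}
Let $L\psi=\partial_t\psi+D\psi\,\bg_0+\frac12\sum_{j=1}^mD^2\psi[\bg_j,\bg_j]$, and
let $\widetilde L$ be the same operator with $\bq_i(\cdot,\cdot;\tau,\xi)$ in place
of $\bg_i$. Applying Dynkin's formula $\beta+1$ times, with $\bx(\tau)=\xi$, gives
\[
P_{\tau,\tau+s}\varphi(\xi)=\sum_{l=0}^{\beta}\frac{s^l}{l!}L^l\varphi(\tau,\xi)
+\int_0^s\frac{(s-u)^\beta}{\beta!}\,
E\,L^{\beta+1}\varphi(\tau+u,\bx(\tau+u))\,du,
\]
and likewise for $\by$ with $\widetilde L$. The functions involved are polynomially
bounded in $(\bv,\xi)$, so the moment bounds justify the formula and bound both
remainders by $c(1+|\xi|^p)s^{\beta+1}$. It remains to show that
$\widetilde L^l\varphi=L^l\varphi$ at $(\tau,\xi)$ for $l\le\beta$.

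With $\delta_i=\bq_i-\bg_i$,
\begin{equation}
(\widetilde L-L)\psi=D\psi\,\delta_0
+\frac12\sum_{j=1}^mD^2\psi[\delta_j,\bq_j+\bg_j].\label{defect}
\end{equation}
Since $\delta_i(\tau,\xi)=0$, this vanishes at $(\tau,\xi)$ for every $\psi$, which
settles $l=1$. If $\beta=2$, the definition of $\bq_i$ says that every component
$\delta$ of every $\delta_i$ satisfies $\delta=0$, $D\delta=0$ and $L\delta=0$ at
$(\tau,\xi)$. Consequently, for every $C^2$ function $\rho$,
\[
L(\delta\rho)=\rho\,L\delta+\delta\,L\rho
+\sum_{j=1}^m(D\delta\,\bg_j)(D\rho\,\bg_j)=0\quad\text{at }(\tau,\xi).
\]
By (\ref{defect}), $(\widetilde L-L)\varphi$ is a sum of such products $\delta\rho$.
Both terms on the right of
$\widetilde L^2\varphi-L^2\varphi
=(\widetilde L-L)\widetilde L\varphi+L(\widetilde L-L)\varphi$
therefore vanish at $(\tau,\xi)$.
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 9]{J}}]\label{order}
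Assume (\ref{cond}), and let $g\in\mathcal{C}_P^{2\beta+2}$. There are a constant
$c$ and an even integer $p$ such that the order-$\beta$ WLL approximation on
$[a,b]$, started from any $\by(a)$ with finite moments, satisfies
\[
\bigl|E(g(\by(t))\mid\mathcal{F}_a)-P_{a,t}g(\by(a))\bigr|
\le c(1+|\by(a)|^p)(b-a)h^\beta,\qquad t\in[a,b].
\]
\end{theorem}

\begin{proof}
By conditioning, take $\by(a)=\xi$ deterministic. Cut the discretization at $t$, so
that $a=\tau_0<\dots<\tau_N=t$; this does not change $\by$ on $[a,t]$. The functions
$u_n=P_{\tau_n,t}g$ lie in a bounded subset of $\mathcal{C}_P^{2\beta+2}$, and
$u_n=P_{\tau_n,\tau_{n+1}}u_{n+1}$. Hence
\[
Eg(\by(t))-P_{a,t}g(\xi)=\sum_{n=0}^{N-1}
E\bigl[u_{n+1}(\by(\tau_{n+1}))-P_{\tau_n,\tau_{n+1}}u_{n+1}(\by(\tau_n))\bigr].
\]
By Lemma \ref{local}, applied conditionally on $\mathcal{F}_{\tau_n}$, and by
(\ref{moments}), the $n$th term is at most
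$c(1+|\xi|^p)(\tau_{n+1}-\tau_n)h^\beta$ in absolute value. Summing over $n$
completes the proof.
\end{proof}

If $\bx(a)=\by(a)$, then $P_{a,t}g(\by(a))=E(g(\bx(t))\mid\mathcal{F}_a)$. Suppose
instead, as in \cite{J}, that $\bx(a)$ has finite moments and that
$E\varphi(\by(a))-E\varphi(\bx(a))=O(h^\beta)$ for each
$\varphi\in\mathcal{C}_P^{2\beta+2}$. Taking $\varphi=P_{a,b}g$ and
$\varphi=|\cdot|^p$ then gives the unconditional estimate
$Eg(\by(b))-Eg(\bx(b))=O(h^\beta)$.

For a nonlinear equation, an initial mean and variance do not determine the later
ones. A filter that restarts from its updated moments must therefore choose a law
with these moments. The next theorem makes the Gaussian choice. This is always
possible, since an updated variance
$\bU-\bG\bC\bU=(\bI-\bG\bC)\bU(\bI-\bG\bC)\tp+\bG\Sigma\bG\tp$ is positive
semi-definite.

\begin{theorem}\label{LLfilter}
Assume (\ref{cond}). In Definitions \ref{exact} and \ref{approx}, let $\mu_{t/t_k}$
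be the law of the solution of (\ref{state}) started at $t_k$ from
$\mathcal{N}(\bx_{t_k/t_k},\bU_{t_k/t_k})$, and let $\nu_{t/t_k}$ be the law of the
order-$\beta$ WLL approximation started from
$\mathcal{N}(\by_{t_k/t_k},\bV_{t_k/t_k})$. If the two filters agree at $t_0$ and
the exact gains exist, then (\ref{pred})--(\ref{update}) hold for all sufficiently
small $h$.
\end{theorem}

\begin{proof}
Suppose inductively that $(\mm_0,\bU_0)=(\bx_{t_k/t_k},\bU_{t_k/t_k})$ and
$(\mm_1,\bU_1)=(\by_{t_k/t_k},\bV_{t_k/t_k})$ differ by $O(h^\beta)$. Let
$\gamma_\theta=\mathcal{N}(\mm_\theta,\bU_\theta)$, where the parameters are
interpolated linearly in $\theta\in[0,1]$. These laws have moments bounded uniformly
in $\theta$ and $h$. For a polynomial $g$ and $u=P_{t_k,t}g$, one has
$\mu_{t/t_k}(g)=\gamma_0(u)$, while $\nu_{t/t_k}(g)=\gamma_1(u)+O(h^\beta)$ by
Theorem~\ref{order}.

Write $\gamma_\theta(u)=Eu(\mm_\theta+\sqrt{1-\theta}\,\zeta_0+\sqrt\theta\,\zeta_1)$
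with independent $\zeta_i\sim\mathcal{N}(0,\bU_i)$. Differentiating in $\theta$ and
integrating by parts gives the classical Gaussian interpolation formula
\[
\gamma_1(u)-\gamma_0(u)=\int_0^1\gamma_\theta\Bigl(Du\,(\mm_1-\mm_0)
+\tfrac12\operatorname{tr}\bigl((\bU_1-\bU_0)D^2u\bigr)\Bigr)d\theta,
\]
whose right side is $O(h^\beta)$. Thus (\ref{weak}) holds on $(t_k,t_{k+1}]$.
Theorem~\ref{main} gives (\ref{pred})--(\ref{update}) on this interval, and
(\ref{update}) is the induction hypothesis for $k+1$.
\end{proof}

Theorem \ref{LLfilter} is not the statement of \cite[Theorem 10]{J}. The process of
Definition~\ref{WLL} is linearized at the random points $\by(\tau_n)$, and its first
two moments do not in general satisfy closed equations. The filter of
\cite[Definition 6]{J} obtains closed equations by linearizing at the means
$\by_{\tau_n/t_k}$ instead, and that filter need not converge to the LMV filter. To
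see this, consider
\[
dx_1=dw,\qquad dx_2=\sin^4(x_1)\,dt,\qquad \bx(0)=0,
\]
with $t_0=0$ and $t_1=1$. Conditions (\ref{cond}) hold for both values of $\beta$.
The drift and its first two derivatives vanish at the origin, so the prediction
linearized at the mean remains zero for every discretization. The second component
of the exact prediction $\bx_{t/t_0}$ is
\[
\int_0^tE\sin^4(w(s))\,ds>0 .
\]
The error on $(t_0,t_1)$ is thus positive and independent of $h$. Since the initial
state is deterministic, no choice of restart law is involved.

\section{Conclusions}

For fixed data, the convergence of the order-$\beta$ LMV filters was derived from
the single identity (\ref{key}). It covers means and variances, predictions and
updates, and singular observation noise, and it needs the weak convergence
hypothesis only for quadratic polynomials. Under conditions (\ref{cond}), the weak
order $\beta=1,2$ of the Local Linear approximation was obtained without multiple
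It\^{o} integrals, and the corresponding filter with Gaussian restarts was shown to
converge with that order to its exact counterpart. This last conclusion does not
extend, in general, to the filter linearized at the predicted mean.

\end{document}
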